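# On the Average and Smoothed Cost of Successive Projections for Sparse Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we analyze the successive projections method of Dennis and Steihaug on least-squares problems with independent random nonzeros on a prescribed sparsity pattern of full structural rank. For entries uniform on $(-1,1)$, a random initial error, and any column groups chosen from the pattern, overlapping or not, the mean squared error after $k$ sweeps is $k^{-1-\nu/2+o(1)}$. Here $\nu$, assumed finite, is the least size of a minimal rank-destroying set of rows whose null vector is supported in no group.

We also show that one additional group, chosen from the values, can remove this power law. Suppose that rows and columns have boundedly many nonzeros, that the entries are bounded and have bounded densities, and that each unknown is determined by the equations within a bounded distance. Then relative accuracy $\varepsilon$ costs $O(n\log(1/\varepsilon))$ expected operations. This covers bounded-degree mesh patterns with uniformly positive redundancy in any fixed dimension. The locality condition is necessary if groups with small blocks are to work for every density bound. For a fixed density bound, we obtain nearly linear time without it on sufficiently overdetermined patterns.

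## 1. Introduction

Our aim is to determine how fast the method of Dennis and Steihaug (1985) solves a sparse least-squares problem with random nonzeros, and to show that a better choice of groups solves a large class of such problems in linear time. The method uses the colorings of Curtis, Powell, and Reid (1974) and Coleman and Moré (1983) to collect the columns in groups, which may overlap, and it projects the residual on each group in turn. Its authors tested it on survey patterns filled with random numbers from $(-1,1)$. The first digits were cheap and later ones were not: on their third problem, one, two, and three digits took 9, 28, and 86 projections. Overlap hardly changed the counts, and they cautioned that none of their groupings escapes ill-conditioning.

Two random columns on the same three rows show the mechanism. They meet at an angle of order $t$ with probability of order $t^2$. When they do, a squared error of order $t^2$ survives for about $t^{-2}$ sweeps. This suggests a mean squared error of order $k^{-2}$ after $k$ sweeps, although each instance converges linearly. A large pattern contains many such accidents, on column sets of all shapes. We need to know which ones dominate and whether they can link up across the matrix.

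Theorem 4.1 answers the first question for arbitrary groups. The exponent is $1+\nu/2$, where $\nu$ is an integer defined by the pattern and the groups. For structurally orthogonal groups, $\nu-1$ is the least excess of rows over columns among connected sets of two or more columns. It is therefore unchanged by overlap.

The second question depends on the pattern. We call a pattern locally determined if each unknown can be recovered, for almost all values, from the equations within a fixed distance. With bounded row and column counts, the accidents then form small separate clusters. Adding their union as one more group gives a rate independent of the size and condition number of the problem, at linear expected cost (Theorem 3.3). This holds in the smoothed model, where an adversary chooses bounded nonzeros and each is then perturbed independently. A mesh pattern is locally determined as soon as every set of unknowns occurs in $1+\delta$ times as many equations, for some fixed $\delta>0$. Theorem 3.4 is a converse, and Theorem 3.5 treats heavily overdetermined patterns with no geometry.

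For comparison, nested dissection takes $O(n^{3/2})$ operations on plane meshes and $O(n^2)$ on three-dimensional ones [Lipton, Rose, and Tarjan (1979)]. Nearly linear algorithms are available for two nonzeros per row [Daitch and Spielman (2008)], but slightly longer rows are as hard as general linear systems in the worst case [Kyng and Zhang (2017)]. Sankar, Spielman, and Teng (2006) bound the smoothed condition number of a sparse symmetric matrix whose diagonal is also perturbed, and they observe that such bounds fail for nonsymmetric patterns. Cheung and Cucker (2015) treat componentwise condition numbers, and Huang, Rudelson, and Tikhomirov (2026) find local configurations that force small singular values. For dense matrices our $\nu$ becomes the familiar tail exponent $m-n+1$ [Rudelson and Vershynin (2009)], and average rates of gradient methods have been derived from limiting spectra [Paquette et al. (2023)]. We know of no earlier exact exponent for a general pattern, and no earlier smoothed linear time bound for these mesh problems.

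The results have limits. We treat only linear problems, in exact arithmetic, and the constants are far too large to predict running times. The bounds that are uniform in $n$ do not cover square mesh systems in general. Nor do they describe survey matrices with their true, structured values.

Section 2 presents the algorithm and the random problems. Section 3 chooses a group from the values, and Section 4 finds the rate for groups chosen from the pattern.

## 2. The Algorithm and the Random Problems

Let $A$ be $m$ by $n$, and consider the problem of minimizing $\|Ax-b\|$. Unmarked norms are Euclidean or spectral. The *pattern* is the set of positions allowed to be nonzero. It has no empty row, and at most $d\ge2$ positions in each row and column. For a set $S$ of columns, let $N(S)$ be the set of rows that meet $S$, and let
$$s(S)=|N(S)|-|S|$$
be its *surplus*. We assume throughout that $s(S)\ge0$ for all $S$. By Hall's theorem, the columns can then be matched to distinct rows.

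The entries on the pattern are independent, lie in $[-1,1]$, and have densities at most $\phi$. Thus $\phi\ge1/2$, and every submatrix has norm at most $d$. The *uniform law* takes all entries uniform on $(-1,1)$. Arbitrary values in $[-1/2,1/2]$ plus uniform noise on $[-\sigma,\sigma]$, $\sigma\le1/2$, give $\phi=1/(2\sigma)$. We write $A_S$ for the columns in $S$, $A_{I,S}$ for their restriction to the rows $I$, and $x_S$ for $x$ with its components outside $S$ set to zero.

Two columns are *adjacent* if they share a row. Let $\Gamma_R(j)$ be the set of columns within distance $R$ of column $j$, so that $|\Gamma_R(j)|\le d^{2R}$. A column belongs to at most $d^{4\ell}$ connected sets of $\ell$ columns, since each such set is traced by a walk of $2\ell-2$ steps.

Let the *groups* $J_1,\dots,J_g$ be column sets that cover all the columns. The connected components of a group are its *blocks*. A group is structurally orthogonal when its blocks are single columns, and greedy coloring gives a cover by at most $d^2$ such groups. Fix $0<\beta\le1$ and factors $\beta\le\omega_i\le2-\beta$. The algorithm is as follows.

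> Choose $x=x^0$ and compute $r=Ax-b$.
>
> FOR each sweep DO
>
> &emsp;FOR $i=1,\dots,g$ DO
>
> &emsp;&emsp;Find $z$ supported in $J_i$ that minimizes $\|Az+r\|$;
>
> &emsp;&emsp;Set $x=x+\omega_iz$ and $r=r+\omega_iAz$.

Let $V$ be the range of $A$, and let $P_i$ be the orthogonal projection on the range $V_i$ of $A_{J_i}$. We regard
$$T=(I-\omega_gP_g)\cdots(I-\omega_1P_1),\qquad H=P_1+\dots+P_g$$
as operators on $V$. If $x^*$ is a solution, the error after $k$ sweeps is $A(x^k-x^*)=T^kA(x^0-x^*)$. *Relative accuracy* $\varepsilon\le1/2$ means that its norm has been reduced by the factor $\varepsilon$. The formula for a minimum-norm solution gives
$$\|u\|_*^2:=\min\Big\{\sum\|u_i\|^2:\ u=\sum u_i,\ u_i\in V_i\Big\}=u^TH^{-1}u. \tag{2.1}$$

The first lemma is a standard comparison in subspace correction; see Xu (1992).

**Lemma 2.1:** Let $c_0=\beta^3/(2g^2)$. Then $I-T^TT\succeq c_0H$ and $I-TT^T\succeq c_0H$. If $H$ has an eigenvalue $\lambda$, then $\|T^k\|\ge1-\sqrt{2k\lambda/\beta}$.

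**Proof:** Start a sweep at $u_0=u$, and put $\Delta_i=\omega_iP_iu_{i-1}$ and $u_i=u_{i-1}-\Delta_i$. Then
$$\|u_{i-1}\|^2-\|u_i\|^2=\frac{2-\omega_i}{\omega_i}\|\Delta_i\|^2\ge\frac\beta2\|\Delta_i\|^2. \tag{2.2}$$
Also $\|P_iu\|\le\beta^{-1}\sum_l\|\Delta_l\|$, so $u^THu\le g^2\beta^{-2}\sum_l\|\Delta_l\|^2$. This gives the first inequality, and the reversed sweep gives the second.

If $u$ is a unit eigenvector for $\lambda$, then $1-u^TT^ku$ is the sum of $(P_iu)^T\Delta_i$ over $k$ sweeps. By (2.2) and the Cauchy-Schwarz inequality, it is at most $\sqrt{k\lambda}\sqrt{2/\beta}$. ∎

**Lemma 2.2:** If the pattern of an $\ell$ by $\ell$ submatrix $A'$ has a perfect matching, then
$$\Pr(\|A'^{-1}\|>\mu)\le(8\phi d)^{\ell/2}\mu^{-1/2}.$$

**Proof:** A variable $a$ with density at most $\phi$ satisfies $\mathbb E|a-c|^{-1/2}\le\sqrt{8\phi}$ for all $c$. Put the matching on the diagonal. Each leading minor is affine in its last diagonal entry, with the preceding minor as coefficient. By induction, $\mathbb E|\det A'|^{-1/2}\le(8\phi)^{\ell/2}$. Now use $\|A'^{-1}\|\le d^{\ell}/|\det A'|$ and Markov's inequality. ∎

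In particular, with probability one the rank of every submatrix is the size of a maximum matching in its pattern. We assume this from now on, so $A$ has full column rank.

Let $I_j=N(\Gamma_R(j))$. Column $j$ is *$R$-determined* if $e_j^T$ is a linear combination of the rows in $I_j$. This says that deleting column $j$ lowers the rank of those rows, so it is a property of the pattern. The pattern is *$R$-determined* if every column is. All our patterns are $n$-determined, and the interest lies in families with $R$ independent of $n$. We obtain these from the usual growth of alternating paths; compare Motwani (1994).

**Lemma 2.3:** If column $j$ is not $R$-determined, there are a matching that avoids $j$ and sets $S_k\subseteq\Gamma_k(j)$, with $S_0=\{j\}$, such that the rows of $N(S_k)$ are matched into $S_{k+1}$ for $k<R$. Consequently, a pattern is $R$-determined if
$$|N(S)|\ge(1+\delta)|S|\ \text{ for all }S,\qquad|\Gamma_R(j)|<(1+\delta)^R\ \text{ for all }j. \tag{2.3}$$

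**Proof:** By the rank criterion, some maximum matching of the rows $I_j$ avoids $j$. Let $S_k$ consist of the columns reached from $j$ by alternating paths with at most $k$ matched edges. For $k<R$, each row of $N(S_k)$ lies in $I_j$ and is matched, since otherwise there would be an augmenting path. Its partner lies in $S_{k+1}$. The first condition in (2.3) would then give $|S_R|\ge(1+\delta)^R$, contrary to the second. ∎

By a *mesh pattern* we mean one whose unknowns can be placed in a Euclidean space of fixed dimension, boundedly many to a unit ball, with adjacent unknowns at distance at most one. Then $|\Gamma_R(j)|$ grows polynomially in $R$. Hence the first condition in (2.3), with any $\delta>0$, implies the second for an $R$ independent of $n$. The first holds with $\delta=1/d$ whenever the shortest column has more nonzeros than the longest row.

## 3. The Choice of a Group from the Values

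Call a column set $B$ an *$M$-splitting*, where $M\ge1$, if its complement $G$ satisfies
$$\|x_G\|\le M\|Ax\|\quad\text{for all }x.$$
This places no condition on the columns of $B$ among themselves.

**Lemma 3.1:** If $B$ is an $M$-splitting, then for any groups
$$\|Ax_B\|\le2dM\|Ax\|,\qquad\|Ax_G\|_*\le dM\|Ax\|. \tag{3.1}$$
If $B$ is one of the groups, then $\|T\|^2\le1-c_0/(5d^2M^2)$.

**Proof:** The first inequality follows from $Ax_B=Ax-Ax_G$. For the second, assign each column of $G$ to one group containing it. The resulting sum of squares in (2.1) is at most $d^2\|x_G\|^2$. If $B$ is a group, assigning $x_B$ to it gives $\|Ax\|_*^2\le5d^2M^2\|Ax\|^2$. Apply (2.1) and Lemma 2.1. ∎

We therefore want a splitting with small blocks, which can be factored directly. Solving separately on the small components of a random bad set goes back to Beck (1991). Local treatment of nearly dependent basis functions is also used in finite elements [de Prenter et al. (2017)].

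### 3.1. Locally Determined Patterns

Let the pattern be $R$-determined, and let $\Lambda\le d^{4R+2}$ be the largest size of a set $\Gamma_{2R+1}(j)$. Define
$$v_j=\min\{\|w\|:\ A^Tw=e_j,\ w\text{ supported in }I_j\}.$$
Each $v_j$ is found from a linear system whose size depends only on $d$ and $R$.

**Lemma 3.2:** For $\mu\ge1$, the set $B=\{j:v_j>\mu\}$ is a $\mu\sqrt\Lambda$-splitting. A given column lies in a block of $B$ with at least $\ell$ columns with probability at most
$$\big(d^4\sqrt{8\phi d}\ \mu^{-1/(2\Lambda)}\big)^\ell. \tag{3.2}$$

**Proof:** For $j\notin B$ we have $x_j^2\le\mu^2\sum_{i\in I_j}(Ax)_i^2$. Each row lies in at most $\Lambda$ of the sets $I_j$, which proves the first statement.

A maximum matching of the rows $I_j$ defines a nonsingular submatrix $A_{I,S}$ of order at most $\Lambda$. The rows $I$ span all the rows of $I_j$, so $v_j\le\|A_{I,S}^{-1}\|$. By Lemma 2.2,
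$$\Pr(j\in B)\le p:=(8\phi d)^{\Lambda/2}\mu^{-1/2}.$$
We may assume $p\le1$. Any $\ell$ columns include at least $\ell/\Lambda$ at mutual distances greater than $2R+1$. Their sets $I_j$ are disjoint, so their values $v_j$ are independent. Summing over the connected sets of $\ell$ columns through the given column yields $d^{4\ell}p^{\ell/\Lambda}$. ∎

This suggests the following algorithm.

> Color the columns greedily to obtain structurally orthogonal groups.
>
> FOR $j=1,\dots,n$ DO compute $v_j$.
>
> Add the group $B=\{j:v_j>(32\phi d^9)^\Lambda\}$ and factor the normal matrix of each of its blocks.
>
> Sweep through the groups with all $\omega_i=1$.

**Theorem 3.3:** Let the pattern be $R$-determined. With probability one, for every $b$ and $x^0$, this algorithm reaches relative accuracy $\varepsilon$ in $O(\phi^{2\Lambda}\log(1/\varepsilon))$ sweeps. Its expected storage is $O(n)$, and its expected total number of operations is
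$$O\big(\phi^{2\Lambda}\,n\log(1/\varepsilon)\big).$$
The implied constants depend only on $d$ and $R$. A given column lies in a block of $B$ with at least $\ell$ columns with probability at most $2^{-\ell}$.

**Proof:** The number of sweeps follows from Lemmas 3.1 and 3.2, since $g\le d^2+1$. With the chosen threshold, (3.2) equals $2^{-\ell}$. Summing over the blocks $S$ of $B$, we get
$$\mathbb E\sum_S|S|^3\le n\sum_{\ell\ge1}(2\ell-1)2^{-\ell}=3n.$$
The setup costs $O(n+\sum|S|^3)$. The storage and the cost of a sweep are $O(n+\sum|S|^2)$. ∎

### 3.2. The Need for Local Determination

**Theorem 3.4:** Suppose that column $j$ is not $R$-determined. There is a law for the entries, with $\phi=2d$, under which the following holds with probability at least $1/2$. For every choice of $g$ groups, even one based on the values, in which the blocks containing $j$ have at most $R/(36\log_2d)$ columns,
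$$\|T^k\|\ge\tfrac12\quad\text{for all }k\le\beta2^R/(8g).$$

**Proof:** Take the matching of Lemma 2.3. Let its entries be uniform on $[1/2,1]$, and let the others be uniform on $[-1/(4d),1/(4d)]$. Write $A=D+F$ accordingly, so that the pseudoinverse $D^+$ has norm at most $2$ and $\|F\|\le1/4$.

Put $y_0=e_j$ and $y_{k+1}=-D^+Fy_k$ for $k<R$. By induction, $y_k$ is supported in $S_k$ and $Dy_{k+1}=-Fy_k$. Also $Dy_0=0$. Thus $x=y_0+\dots+y_R$ satisfies
$$x_j=1,\qquad\|Ax\|=\|Fy_R\|\le2^{-R}.$$

By Lemma 2.2, the probability that some connected set $S$ containing $j$ has $\sigma_{\min}(A_S)<d^{-18|S|}$ is at most $\sum_{\ell\ge1}(4/d^4)^\ell\le1/3$. Outside this event, every $y$ supported in a group satisfies $|y_j|\le2^{R/2}\|Ay\|$, because the blocks of a group share no rows. Hence $1\le2^{R/2}\sqrt g\,\|Ax\|_*$. By (2.1), $H$ has an eigenvalue at most $g2^{-R}$, and Lemma 2.1 applies. ∎

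The last two theorems give an exact criterion for a family of patterns with a common $d$. Suppose that we ask, for each $\phi$, for a bounded number of groups, a uniform bound $\|T\|\le\theta<1$, and a uniform exponential tail for the sizes of the blocks through each column. This is possible if and only if the family is $R$-determined for a common $R$.

### 3.3. Heavily Overdetermined Patterns

The law in Theorem 3.4 has a density that grows with $d$. If the density is fixed, enough redundancy replaces locality. The next theorem applies with $\alpha=1/(2\rho)$ to every pattern with at most $\rho$ nonzeros per row and between $d/2$ and $d$ per column, once $d$ is large.

**Theorem 3.5:** Given $\rho$, $\phi$, and $0<\alpha\le1$, there are $d_0$ and $M$ with the following property. Suppose that $d\ge d_0$, that each row has at most $\rho$ nonzeros, and that $|N(S)|\ge\alpha d|S|$ for all $S$.

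(a) There is an $M$-splitting $B$ such that a given column lies in a block of $B$ with at least $\ell$ columns with probability at most $2^{-\ell}$.

(b) For fixed $\rho,\phi,\alpha,d$, a randomized algorithm reaches relative accuracy $\varepsilon$ in $O(n\log^5n+n\log^2n\log(1/\varepsilon))$ operations, with probability $1-O(1/n)$.

**Proof:** We combine a sample compression bound [Floyd and Warmuth (1995)] with the pruning of an expander [Upfal (1994)]. Put
$$\gamma=4^{-8/\alpha}/(54\phi),\qquad K=\rho/\gamma,\qquad\theta=2K^2,$$
and take $d_0\ge8\theta/\alpha$. Consider triples $(W,W',Q)$ in which $\emptyset\ne W\subseteq W'$, the column set $W'$ is connected, $|W'|\le\theta|W|$, and $Q\subseteq N(W)$ has at least $\alpha d|W|/4$ rows. Call the triple a *defect* if some $x$ supported in $W'$ satisfies
$$|x_j|\ge1\text{ on }W,\qquad|x_j|\le1\text{ off }W,\qquad|(Ax)_i|\le\gamma\text{ on }Q.$$

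We first bound the probability of this event, which depends only on the rows $Q$. With the signs on $W$ fixed, the conditions define a polyhedron containing no line. If it is nonempty, it has a vertex, which is the unique solution of $|W'|$ equations of the forms $x_j=\pm1$ and $(Ax)_i=\pm\gamma$. There are at most $3^{|Q|+|W'|}$ choices of equations. Condition on the chosen rows. If the solution has $|x_j|\ge1$ on $W$, each other row of $Q$ independently satisfies its inequality with probability at most $2\phi\gamma$. Since $|W'|\le|Q|/2$, the triple is a defect with probability at most
$$(54\phi\gamma)^{|Q|/2}\le4^{-d|W|}. \tag{3.3}$$

Start with $B$ empty. As long as possible, add to $B$ a set disjoint from it of one of two kinds:

1. the set $W'$ of a defect whose rows $Q$ avoid $N(B)$;
2. a connected set $W$ with $|N(W)\setminus N(B)|<\alpha d|W|/2$.

We claim that the final $B$ is a splitting. Fix $x$ and $\lambda>0$. Let $W'$ be a component of $\{j\in G:|x_j|>\lambda/K\}$, and let $W$ be its part where $|x_j|>\lambda$. Suppose that $|W|>|W'|/\theta$. No component of $W$ is of the second kind, so $N(W)\setminus N(B)$ has at least $\alpha d|W|/2$ rows. In these rows, $|(Ax)_i|\le\lambda/K$ implies $|(Ax_{W'})_i|\le\gamma\lambda$. As $W'$ is not of the first kind, at least $\alpha d|W|/4\ge|W|$ of them have $|(Ax)_i|>\lambda/K$. Summing over all the components gives
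$$\#\{j\in G:|x_j|>\lambda\}\le\theta^{-1}\#\{j\in G:|x_j|>\lambda/K\}+\#\{i:|(Ax)_i|>\lambda/K\}.$$
Integration against $2\lambda\,d\lambda$ yields $\|x_G\|^2\le\frac12\|x_G\|^2+K^2\|Ax\|^2$. So we may take $M=\sqrt2K$.

A block $S$ of $B$ with $\ell$ columns is a disjoint union of added sets. If $\ell_1$ of its columns came from sets of the first kind, then
$$\alpha d\ell\le|N(S)|\le d\ell_1+\alpha d\ell/2,$$
so $\ell_1\ge\alpha\ell/2$. The corresponding defects have disjoint row sets and are therefore independent events.

For a given $S$, there are at most $(3d^2)^\ell$ choices of their pairs $(W,W')$. Indeed, it suffices to record for each column whether it lies in a $W$, in a $W'\setminus W$, or in neither, together with its parent in a spanning tree. Each $Q$ has at most $2^{d|W|}$ choices. By (3.3), the block through a given column has exactly $\ell$ columns with probability at most
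$$\big(3d^6\,2^{-\alpha d/(2\theta)}\big)^\ell.$$
For large $d_0$ this is at most $4^{-\ell}$, which proves (a).

For (b), let $L=\lceil2\log_2n\rceil$ and $\eta=1/(M\sqrt{18L})$. Except with probability $1/n$, all blocks of $B$ have fewer than $L$ columns. Without knowing $B$, we grow a subset $B'$ of it from the empty set. Let $G'$ be the complement of $B'$, form $A'$ by appending the rows $\eta e_j^T$, $j\in G'$, to $A$, and put
$$w_j=\max_{x\ne0}x_j^2/\|A'x\|^2.$$
If $j\notin B$, then $w_j\le M^2$. Call a block of $B$ *open* if it supports an $x$ with $\|Ax\|<\eta\|x_{G'}\|$. An open block contains a $j\in G'$ with $w_j\ge1/(2\eta^2L)=9M^2$.

We separate these two cases by random probing, as in Spielman and Srivastava (2011). The number $w_j$ is the variance of component $j$ of the least-squares solution for $A'$ with a standard normal right-hand side. Since $B'$ is a $1/\eta$-splitting for $A'$, the color groups together with $B'$ give the components in $G'$ to within $1/n$ in $O(L\log n)$ sweeps. By the chi-squared tail bound, $O(\log n)$ right-hand sides distinguish $w_j\le M^2$ from $w_j\ge9M^2$ for all $j\in G'$, with failure probability $O(n^{-2})$. Add the columns that test large to $B'$.

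Each round adds a column from every open block and none from outside $B$. A block that is not open cannot become open, so none is open after $L$ rounds. Then (3.1) gives
$$\|x_{G'}\|\le\|x_G\|+\eta^{-1}\|Ax_B\|=O(\sqrt L)\,\|Ax\|.$$
Thus $O(L\log(1/\varepsilon))$ sweeps with the added group $B'$ solve the original problem. A factorization costs $O(nL^2)$ and a sweep costs $O(nL)$, which gives the stated total. ∎

## 4. The Rate for Groups Chosen from the Pattern

We now fix the groups and the factors $\omega_i$ independently of the values. A nonzero vector in a subspace of $\mathbb R^m$ is *elementary* if its support is minimal. We call the support $Z$ of an elementary vector $Ax$ of $V$ a *critical set*. Equivalently, $Z$ is a minimal set of rows whose deletion destroys full column rank.

The remaining rows have a one-dimensional null space, spanned by $x$. The support $S(Z)$ of $x$ is connected, since otherwise one component would give a vector of $V$ with smaller support. The critical sets and the sets $S(Z)$ are determined by ranks of submatrices, and so by the pattern.

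We say that $Z$ is *captured* if $S(Z)$ lies in some group. Assume that some critical set is not captured. Let $\nu$ be the least size of such a set, and let $q$ be the number of uncaptured critical sets of that size.

If $z=x^0-x^*$ is independent of $A$ and $\mathbb Ezz^T=I$, the mean squared error after $k$ sweeps is $\mathbb E\|T^kA\|_F^2$. Under the uniform law it is enough that $\mathbb Ez_j^2=1$, since changing the sign of a column alters neither $T$ nor the law. Up to a constant factor, this includes the linear test problems of Dennis and Steihaug started from zero.

**Theorem 4.1:** Let the pattern be $R$-determined, and let $\mathcal N(t)$ be the number of eigenvalues of $H$ that are at most $t^2$. For $0<\epsilon<1$, $t>0$, and $k\ge1$,
$$\mathbb E\,\mathcal N(t)\le Cn\,t^{\nu-\epsilon},\qquad\mathbb E\|T^kA\|_F^2\le Cn\,k^{-1-(\nu-\epsilon)/2}. \tag{4.1}$$
Under the uniform law, we also have
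$$\mathbb E\|T^kA\|_F^2\ge c\,q\,k^{-1-\nu/2}, \tag{4.2}$$
and $\Pr(\|T^k\|\ge c)\ge c$ whenever $k\le q^{2/\nu}$. The positive constants $C$ and $c$ depend only on $d,R,g,\beta,\phi,\nu,\epsilon$.

Every pattern is $n$-determined, so the exponent $1+\nu/2$ is exact for each fixed pattern under the uniform law. Local determination serves only to make the constants independent of $n$. The proof occupies the next two subsections, where constants may change from line to line.

### 4.1. The Upper Bound

We use the following result of Rockafellar (1969). Each vector $u$ of a subspace of $\mathbb R^m$ is a sum of elementary vectors $u_p$ of that subspace whose nonzero entries have the signs of the corresponding entries of $u$. In particular, their supports lie in that of $u$, and $\sum\|u_p\|_1=\|u\|_1$.

For $u$ in the range of $A_S$, define $\|u\|_S$ by the minimum in (2.1), with the added requirement that all $u_i$ be supported in $N(S)$. Let $\kappa(S)$ be the maximum of $\|u\|_S/\|u\|$ on this range.

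**Lemma 4.2:** If $|S|\le L$ and $0<t\le1$, then
$$\Pr(\kappa(S)>1/t)\le C\,t^\nu\big(\log(2/t)\big)^L,$$
where $C$ depends only on $d,\phi,\nu,L$.

**Proof:** We first show that
$$\|Ax_W\|_S\le\|Ax_W\|_1\quad\text{if }W\subseteq S\text{ and }s(W)\le\nu-2. \tag{4.3}$$
The range of $A_W$ has dimension $|W|$ and is supported in $N(W)$. Its elementary vectors therefore have at most $s(W)+1<\nu$ nonzeros. Decompose $Ax_W$ into these, and decompose each piece into elementary vectors of $V$. The final pieces are supported in $N(W)$ and have fewer than $\nu$ nonzeros, so each lies in some $V_i$. The triangle inequality gives (4.3).

Now suppose that $\kappa(S)>1/t$. After scaling, there is an $x$ supported in $S$ with
$$\|Ax\|\le1,\qquad\|Ax\|_S>1/(2t),\qquad\max_j|x_j|=2^h$$
for an integer $h$. For integers $l\ge0$, put $W_l=\{j:|x_j|>2^l\}$. The vector $A(x-x_{W_l})$ has size at most $dL2^l$ in both $\|\cdot\|_1$ and $\|\cdot\|_S$, and $\|Ax\|_1\le dL$. If $W_l$ is empty or $s(W_l)\le\nu-2$, it follows from (4.3) that $\|Ax\|_S\le3dL2^l$.

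Let $l_0$ be the largest integer with $6dL2^{l_0}t\le1$. We may assume $l_0\ge0$, since otherwise the lemma is trivial. Then $W_l$ is nonempty and has surplus at least $\nu-1$ for $0\le l\le l_0$. All surpluses are nonnegative, so
$$h>l_0,\qquad\sum_ls(W_l)\ge(\nu-1)l_0. \tag{4.4}$$

Round $x$ away from zero to an integer vector $y$. It has the same sets $W_l$ and the same maximum $2^h$, and $|(Ay)_i|\le2d$ in every row. For a given $h$, there are at most $(h+1)^L$ sequences $(W_l)$. A component lying in exactly $e$ of these sets has at most $3\cdot2^e$ possible values, and one component equals $\pm2^h$. Hence each sequence admits at most
$$2L\,3^L\,2^{\sum_l|W_l|-h}$$
vectors $y$.

Fix such a $y$. A row lying in exactly $f\ge1$ of the sets $N(W_l)$ meets a component of $y$ larger than $2^{f-1}$ in modulus. It therefore satisfies $|(Ay)_i|\le2d$ with probability at most $8d\phi2^{-f}$. The rows are independent, so all of them do with probability at most $(8d\phi)^{dL}2^{-\sum_l|N(W_l)|}$. By (4.4), the total probability is at most
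$$C\sum_{h>l_0}(h+1)^L\,2^{-h-(\nu-1)l_0}\le C(l_0+1)^L2^{-\nu l_0}.$$
This is the stated bound. ∎

**Proof of (4.1):** Put $\eta=\epsilon/(2\nu)$, and take the splitting $B$ of Lemma 3.2 with $\mu=t^{-\eta}$. It is used only in the analysis and is not added to the groups. Let $M=\mu\sqrt\Lambda$ and $\tau=4dMt$. Since $\mathcal N(t)\le n$, we may assume that $t$ is small enough to give $\mu\ge1$ and $\tau\le1$.

Call a block $S$ of $B$ *exceptional* if $\kappa(S)>1/\tau$. Suppose that $x$ vanishes on the exceptional blocks. Different blocks have disjoint row sets, so $\|Ax_B\|_*\le\|Ax_B\|/\tau$. By (3.1),
$$\|Ax\|_*\le dM(1+2/\tau)\|Ax\|\le\frac3{4t}\|Ax\|.$$
By (2.1) and the minimax principle, $\mathcal N(t)$ is at most the number of columns in exceptional blocks.

Let $L=\lceil2\Lambda\nu/\eta\rceil$. By (3.2), a given column lies in a block with at least $L$ columns with probability at most $Ct^\nu$. There are boundedly many smaller connected sets through that column. By Lemma 4.2, one of them has $\kappa>1/\tau$ with probability at most
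$$C\tau^\nu\big(\log(2/\tau)\big)^L\le Ct^{\nu-\epsilon}.$$
This proves the first inequality in (4.1).

The sequence $a_l=\|T^lA\|_F^2$ is nonincreasing. On $V$ we have $AA^T\preceq d^2H\preceq(d^2/c_0)(I-TT^T)$, and so
$$ka_{2k}\le\sum_{l=k}^{2k-1}a_l\le\frac{d^2}{c_0}\sum_{l=k}^{2k-1}\big(\|T^l\|_F^2-\|T^{l+1}\|_F^2\big)\le\frac{d^2}{c_0}\|T^k\|_F^2.$$
Hölder's inequality for Schatten norms and Lemma 2.1 give
$$\|T^k\|_F^2\le\operatorname{tr}(T^TT)^k\le\operatorname{tr}e^{-c_0kH}=\int_0^\infty e^{-y}\,\mathcal N\Big(\sqrt{y/(c_0k)}\Big)\,dy.$$
Taking expectations proves the second inequality for even indices. Monotonicity and $a_1\le dn$ give the rest. ∎

### 4.2. The Lower Bound

Assume the uniform law. Let $Z$ be an uncaptured critical set of size $\nu$, let $x$ be its unit null vector, and put $S=S(Z)$. Let $U$ consist of the columns $j$ for which $I_j$ meets $Z$. A column outside $U$ is determined by rows outside $Z$, so $S\subseteq U$. Define
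$$\Omega=\bigcup_{j\in U}N(\Gamma_{R+1}(j))\setminus Z.$$
The sizes of $U$ and $\Omega$ are bounded in terms of $d,R,\nu$.

Suppose that $Ay$ vanishes on $\Omega$. Every column $j\notin U$ adjacent to $U$ has $I_j\subseteq\Omega$, so $y_j=0$. Hence $Ay_U$ is supported in $Z$, and $y_U$ is a multiple of $x$. It follows that the rows $\Omega$ determine $x$ up to sign, and that there is a finite $K\ge1$, depending only on those rows, with
$$\|y_U-(x^Ty)x\|\le K\|Ay\|\quad\text{for all }y. \tag{4.5}$$

Fix the sign of $x$ by making its first nonzero component positive, and let $\xi=\min_{j\in S}|x_j|$. Up to relabeling, there are finitely many possible patterns for the rows $\Omega$ with $U$ marked. So there is a constant $K_0$ such that $K/\xi\le K_0$ with probability at least $1/2$. We condition on values of the rows $\Omega$ in this event.

A vector $y$ supported in a group vanishes somewhere on $S$, because $Z$ is not captured. For such a $y$, (4.5) gives
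$$|x^Ty|\le K_0\|Ay\|. \tag{4.6}$$

Put $t=(2K_0)^{-1}\sqrt{\beta/(2\nu gk)}$, so that $t\le\xi/2$. Each row $i\in Z$ meets $S$ in some column $j$. With probability at least $(\xi/2d)^d$, its other entries contribute at most $\xi/2$ in modulus to $(Ax)_i$. The entry in column $j$ then puts $(Ax)_i$ in $[t/2,t]$ with probability at least $t/4$. The rows of $Z$ are independent of each other and of $\Omega$. Thus, with probability at least $ct^\nu$,
$$t/2\le(Ax)_i\le t\quad\text{for all }i\in Z. \tag{4.7}$$

On this event, define $y$ by $Ay=T^kAx$. Then $x-y$ is a sum of $gk$ corrections $z$, each supported in a group. By (2.2), $\sum\|Az\|^2\le2\nu t^2/\beta$. From (4.6),
$$|1-x^Ty|\le K_0\sqrt{gk}\,\sqrt{2\nu/\beta}\;t=\tfrac12.$$
Every column met by a row of $Z$ lies in $U$. Applying one such row to (4.5) gives $t/4\le(1+dK_0)\|Ay\|$. Hence $\|T^kAx\|\ge ct$ on the event, and
$$\mathbb E\|T^kA_S\|_F^2\ge ct^{\nu+2}.$$

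The set $S$ is connected and of bounded size, and $Z\subseteq N(S)$. So each column lies in $S(Z)$ for only boundedly many of the $q$ sets $Z$. Summation proves (4.2).

For the same reason, we can select at least $cq$ of the sets $Z$ whose row sets $\Omega\cup Z$ are disjoint. Their events are independent, and each has probability at least $ck^{-\nu/2}$. If $k\le q^{2/\nu}$, at least one occurs with probability bounded below. Since (4.7) gives $\|Ax\|\le\sqrt\nu\,t$, we then have $\|T^k\|\ge c$. This completes the proof of Theorem 4.1. ∎

### 4.3. The Column Grouping Schemes

For the usual schemes, $\nu$ can be found by counting rows.

**Theorem 4.3:** Let $s^*$ be the least surplus of a connected column set that lies in no group. Then $\nu\ge s^*+1$. Equality holds if any two blocks are equal or disjoint.

**Proof:** Let $Z$ be uncaptured, with null vector $x$, and let $S=S(Z)$. Some $|S|-1$ rows of $N(S)\setminus Z$ determine $x$ up to scale. Every other row of $N(S)$ is independent of these, so almost surely it is not orthogonal to $x$. Hence $|Z|=s(S)+1\ge s^*+1$.

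Now suppose that the distinct blocks partition the columns, and let $S$ attain $s^*$. Some row $i$ meets columns of $S$ in two different blocks. Match $S$ into $N(S)$. By changing one edge if necessary, we may assume that $i$ is matched, say to $j$. Choose a column $j'\in S$ in row $i$ but in a different block from $j$, and let $I$ be the rows matched to $S\setminus\{j'\}$. Both $A_{I,S\setminus\{j'\}}$ and $A_{I,S\setminus\{j\}}$ are nonsingular. So the null space of $A_{I,S}$ is spanned by an $x$ with $x_jx_{j'}\ne0$.

The vector $Ax$ has at most $s^*+1$ nonzeros, and it is a sum of elementary vectors with supports inside its own. If all were captured, each would come from a single block. Summing those from the block of $j$ would show that the restriction of $x$ to this block is a null vector of $A_{I,S}$. That is impossible, since it is nonzero at $j$ and zero at $j'$. Hence $\nu\le s^*+1$. ∎

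The equality covers the three schemes of Dennis and Steihaug: the coloring, its overlapping expansion, and the tridiagonal partition. The first two have single columns as blocks, so they always have the same exponent. The tridiagonal partition improves it exactly when every connected set of two or more columns with least surplus falls inside one block. Overlap among larger blocks can do more. If $s(S)\ge\delta|S|$ for all $S$, and every connected set of at most $L$ columns lies in a group, then $\nu>\delta L$. Under the uniform law, however, the mean error still follows a power law while any critical set remains uncaptured.

For a partition into structurally orthogonal groups, $H=\hat A\hat A^T$, where $\hat A$ is $A$ with normalized columns. In that case (4.1) includes the smoothed estimate
$$\Pr\big(\sigma_{\min}(\hat A)\le t\big)\le Cn\,t^{\nu-\epsilon}.$$

We finish with a survey pattern on a periodic square grid of side at least five, with one column for each station and one row for each edge. The four edges of a square determine its corners, so the pattern is $1$-determined. An adjacent pair has surplus five, and no larger connected set has less. With structurally orthogonal groups we therefore have $\nu=6$, and the adjacent pairs give $q\ge2n$.

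Under the uniform law, the mean squared error per unknown is then $k^{-4+o(1)}$, uniformly in $n$ for a bounded number of groups. With probability bounded below, some initial error retains a fixed fraction of its size for $n^{1/3}$ sweeps. After the group of Theorem 3.3 is added, every initial error is reduced by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps.
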